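\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*),font=\upshape}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{assR}{Assumption R}
\newtheorem*{assP}{Assumption P}
\newtheorem*{assV}{Assumption V}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\mathbf e}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\Large Minimax Estimation of Bergomi Kernels under\\ Unknown Dependence across Maturities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Forward variance models take the whole curve of expected future variances as their state \cite{Bergomi}. Their main ingredient is a kernel $k_\theta$, which gives the volatility of a forward variance as a function of its time to maturity. The choice $k_\theta(x)=\eta x^{H-1/2}$ yields the rough Bergomi model \cite{BFG}. Option prices reveal integrals of the curve, so $\theta$ can be estimated from their time series. We determine how accurately this can be done when the correlation between maturities is not assumed to be exactly one.

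For curves driven by a single Brownian motion, Fukasawa and Tomita \cite{FT} constructed a $\sqrt n$-consistent estimator for regular kernels, where $n$ is the number of observation times. Tomita \cite{T} covered singular kernels by means of a marginal composite likelihood, in the sense of \cite{Lindsay,VRF}. For the power law with $d\asymp n^\gamma$ maturities and a $\beta$-H\"older initial curve, that estimator is asymptotically normal at rate $\sqrt n$ if $\gamma(1+H\wedge\beta)>1/2$. Its asymptotic variances are $8/135$ for $H$ and $16/15$ for $\log\eta$. No lower bound is given there.

The contrast of \cite{T} involves only the marginal variances of the increments. To ask how far this approach can be improved, we keep the law of each forward variance and leave their dependence unknown:
\begin{equation}\label{eq:intro}
 \frac{dV_t^u}{V_t^u}=k_\theta(u-t)\,\be(t,u)\cdot dW_t,\qquad |\be(t,u)|=1 .
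\end{equation}
Here $W$ is a Brownian motion of any finite dimension and the deterministic field $\be$ is a nuisance parameter. Volatility and correlation are separated in the same way in random field models of interest rates \cite{Goldstein,SS}. We require all instantaneous correlations to be at least $\rho\in[0,1)$, and a constant $K>0$ limits the variation of $\be$ between consecutive quoted maturities. The model of \cite{T} is the case of constant $\be$. For $\rho$ near one and $K$ near zero, we obtain a small neighbourhood of it. As in \cite{T}, the data are the exact values of
\[
 I_{t_i}^{T_j}=\int_{t_i}^{T_j}V_{t_i}^u\,du,\qquad t_i<T_j .
\]

The closest efficiency result for term structures is due to F\'eron, Gruet and Hoffmann \cite{FGH}. In a two-factor model with an exponential loading, they find the information bound for two maturities. They also show that a third maturity makes the covariance degenerate and permits the rate $n$. Such gains rely on knowing the factor structure. For i.i.d.\ vectors of fixed dimension, \cite{MPP} gives the efficiency bound for marginal parameters at a given smooth copula density, and \cite{HF} constructs efficient composite likelihood weights from the covariance of the scores. Minimax robustness against correlation is studied in \cite{Wiens} for linear regression, over classes in which independence is least favourable. Our lower bounds face two further obstacles. Each of a growing number of maturities could carry information of order $n$. Moreover, the observations are nonlinear and non-Markovian functionals of the curve, and they include the contract closest to expiry, where the kernel may be singular.

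We begin with a finite-dimensional observation. For a Gaussian vector with suitably chosen rank-two correlation, any prescribed infinitesimal change of the marginal variances can be produced by changing the covariance of the two factors. The Fisher information of this change is dual to the worst-case variance of a weighted sum of marginal scores. The duality is in the spirit of Elfving's theorem \cite{Elfving} and of hardest one-dimensional subproblems \cite{Donoho}. We then add to the two factors a vanishing amount of maturity-specific noise. We show that this noise hides, to first order, all other information in the exact observations.

Our results hold on uniform grids with $d\asymp n^\gamma$ and $\gamma<1$. Suppose for simplicity that the initial curve is Lipschitz and that $\gamma>1/4$. For regular kernels, the rate $\sqrt n$ cannot be improved on any of these neighbourhoods, and we compute the exact local minimax constant. For the power law, the minimax mean squared errors satisfy
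\[
 \mathcal R_n(H)\sim\frac{1-\rho^2}{(\gamma-1/4)^2}\,\frac1{n(\log n)^2},
 \qquad
 \mathcal R_n(\log\eta)\sim\frac1{2n}.
\]
Thus, on these neighbourhoods, the rate of \cite{T} for $H$ can be improved by a factor $\log n$ and by no more. The lower bounds apply to all estimators, and they are matched by estimators that use only marginal second moments. If $\gamma<1/4$, the minimax risk for $\theta$ is not $O(1/n)$. All the lower bounds need $\rho<1$ and $K>0$. They make no claim about procedures designed for the exact one-factor model.

\section{Notation and assumptions}
We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_p$ for the $L^p$-norm of a random variable, and $|\mathcal T|$ for the length or cardinality of a set. The parameter set $\Theta\subset\mathbb R^q$ is compact, $\theta_0$ is an interior point, and $\Theta_r$ is the closed ball of small radius $r$ around $\theta_0$.

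\subsection{Observation scheme}
Fix $\gamma\in(0,1)$ and let $d\asymp n^\gamma$. Put
\[
 \Delta=1/n,\qquad \delta=1/d,\qquad L=\log n,\qquad t_i=i\Delta,\qquad T_j=j\delta .
\]
We call $\mathcal T_j=(T_{j-1},T_j]$ the $j$th bucket, and a time to maturity a lag. The data are all $I_{t_i}^{T_j}$ with $0\le t_i<T_j\le1$. We always take $n$ large, so that in particular $\Delta\le\delta$.

\subsection{Assumptions on the kernel}
We treat two cases.

\begin{assR}[Regular kernels]
The function $\log k_\theta(x)$ is $C^2$ on a neighbourhood of $\Theta\times[0,1]$. The components of $\dot\ell(x)\coloneqq\nabla_\theta\log k_{\theta_0}(x)$ are linearly independent on $[0,1]$.
\end{assR}

\begin{assP}[Power law]
We have $k_\theta(x)=\eta x^{H-1/2}$ and $\theta=(\eta,H)$, and $\Theta$ is a compact rectangle in $(0,\infty)\times(0,1/2)$.
\end{assP}

Set $H=1/2$ under Assumption R. In both cases there is $\alpha>0$ such that $H\in[\alpha,1/2]$ and
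\begin{equation}\label{eq:kernel}
 cx^{H-1/2}\le k_\theta(x)\le Cx^{H-1/2},\qquad
 |\partial_x\log k_\theta(x)|\le C/x,\qquad x\in(0,1].
\end{equation}

\subsection{The forward variance model}
\begin{assV}
The initial curve $u\mapsto V_0^u$ is deterministic, positive and $\beta$-H\"older continuous on $[0,1]$, with $\beta\in(0,1]$.
\end{assV}
Our estimators do not use $V_0$, while our lower bounds allow it to be known.

A loading field is a Borel map $\be$ from $\{0\le t<u\le1\}$ to the unit sphere of $\mathbb R^m$, for some $m\ge1$. With an $m$-dimensional Brownian motion $W$, take a jointly measurable version of
\begin{equation}\label{eq:model}
 V_t^u=V_0^u\exp\Big(\int_0^tk_\theta(u-s)\be(s,u)\cdot dW_s-\frac12\int_0^tk_\theta(u-s)^2ds\Big).
\end{equation}
The law of each process $t\mapsto V_t^u$ does not depend on $\be$. Let $P_{\theta,\be}$ be the law of the data.

For $\rho\in[0,1)$ and $K>0$, let $\mathcal E_d(\rho,K)$ be the set of loading fields such that
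\begin{align}
 \be(t,u)\cdot\be(t,v)&\ge\rho &&\text{for all }u,v>t,\label{eq:D1}\\
 |\be(t,u)-\be(t,v)|&\le\frac{K\delta}{u-t}&&\text{for }t<u\le v\text{ with }u,v\text{ in one bucket}.\label{eq:D2}
\end{align}
Let $\mathcal E_d^\circ(\rho,K)$ be the subset on which $m\le d+2$ and \eqref{eq:D2} holds with $v-u$ in place of $\delta$. For $\psi:\Theta\to\mathbb R$ and $\Theta'\subset\Theta$, define
\[
 \mathcal R_n(\psi;\Theta')\coloneqq\inf_{\hat\psi}\ \sup_{\theta\in\Theta',\ \be\in\mathcal E_d(\rho,K)}E_{\theta,\be}\big[(\hat\psi-\psi(\theta))^2\big],
\]
where the infimum is over all measurable functions of the data. Define $\mathcal R_n^\circ\le\mathcal R_n$ in the same way with $\mathcal E_d^\circ(\rho,K)$. We omit $\Theta'$ when it equals $\Theta$.

\begin{rem}
A multi-factor Bergomi model with vector kernel $\bk(x)$ and $|\bk|=k_\theta$ satisfies \eqref{eq:D2} whenever $|\partial_x\bk|\le K|\bk|/x$. This is a vector form of the derivative bound in \eqref{eq:kernel}. No continuity of $\be$ is required in time or across bucket boundaries.
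\end{rem}

\section{Statement of results}
\subsection{Worst-case variance and least favourable correlation}
For a vector $w$ and a bounded function $f$ on a set $\mathcal X$, define
\begin{align*}
 \|w\|_\rho^2&\coloneqq\frac{1+\rho^2}2\Big(\sum_lw_l\Big)^2+\frac{1-\rho^2}2\Big(\sum_l|w_l|\Big)^2,\\
 Q_\rho(f;\mathcal X)&\coloneqq\min_{a\in\mathbb R}\Big\{\frac{2a^2}{1+\rho^2}+\frac{2\sup_{\mathcal X}|f-a|^2}{1-\rho^2}\Big\}.
\end{align*}
The quantity $Q_\rho(f;\mathcal X)$ is a continuous function of $\rho$, $\sup f$ and $\inf f$. By the Cauchy--Schwarz inequality it is at least $\sup f^2$, with equality if $f$ is constant.

\begin{pro}\label{pro:dual}
Let $\rho\in[0,1)$.
\begin{enumerate}
\item If $(G_l)$ is a centered Gaussian vector with unit variances and all correlations at least $\rho$, then $\Var(\sum_lw_lG_l^2)\le2\|w\|_\rho^2$.
\item If $\mathcal X$ is finite, then $Q_\rho(\cdot\,;\mathcal X)^{1/2}$ is a norm, and its dual norm is $\|\cdot\|_\rho$.
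\item For every bounded $f$ there are a symmetric $2\times2$ matrix $A$ and unit vectors $\xi_x\in\mathbb R^2$, $x\in\mathcal X$, such that
\[
 \tr A^2=Q_\rho(f;\mathcal X),\qquad \xi_x^\top A\xi_x=f(x),\qquad \xi_x\cdot\xi_{x'}\ge\rho .
\]
\end{enumerate}
\end{pro}

\begin{proof}
(i) Let $w_+$ and $w_-$ be the sums of the positive and negative parts of the $w_l$. The variance is
\[
 2\sum_{l,l'}w_lw_{l'}E[G_lG_{l'}]^2\le2(w_+^2+w_-^2-2\rho^2w_+w_-)=2\|w\|_\rho^2 .
\]

(ii) Give pairs $(a,z)\in\mathbb R\times\mathbb R^{\mathcal X}$ the norm whose square is $2a^2/(1+\rho^2)+2\max z_x^2/(1-\rho^2)$. Then $Q_\rho^{1/2}$ is the quotient norm under $(a,z)\mapsto a+z$. The supremum of $a\sum w_x+w\cdot z$ over the unit ball is $\|w\|_\rho$.

(iii) Let $a$ attain the minimum and let $b=\sup|f-a|$. Set
\[
 A=\frac a{1+\rho^2}\begin{pmatrix}1+\rho&0\\0&1-\rho\end{pmatrix}
 +\frac b{\sqrt{1-\rho^2}}\begin{pmatrix}0&1\\1&0\end{pmatrix},
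\]
so that $\tr A^2=Q_\rho(f;\mathcal X)$. Consider the arc of vectors $\xi=(\cos\vartheta,\sin\vartheta)^\top$ with $2|\vartheta|\le\arccos\rho$. Any two of them have inner product at least $\rho$, and
\[
 \xi^\top A\xi=a\,\frac{1+\rho\cos2\vartheta}{1+\rho^2}+b\,\frac{\sin2\vartheta}{\sqrt{1-\rho^2}} .
\]
This equals $a\pm b$ at the endpoints, so it takes each value $f(x)$ on the arc.
\end{proof}

\subsection{Minimax risks}
For a lag $x>\delta$ and $i\ge1$ with $t_i+x\le1$, let $\mathcal T_j$ be the bucket containing $t_i+x$. Following \cite{T}, put $J_t^j=I_t^{T_j}-I_t^{T_{j-1}}$ and
\begin{gather*}
 X_i(x)=\log J_{t_i}^j-\log J_{t_{i-1}}^j,\\
 \bar k_\theta^j(s)=\frac1\delta\int_{\mathcal T_j}k_\theta(u-s)du,\qquad
 q_i(x;\theta)=\int_{t_{i-1}}^{t_i}\bar k_\theta^j(s)^2ds .
\end{gather*}
Let $\phi(z)=z(e^z-1)$. This is the average of the log and entropy variance payoffs in \cite{Neuberger}. We use it instead of $z^2$ because its mean under $\mathcal N(-v/2,v)$ is exactly $v$. For a set $\Pi$ of such indices $i$, define
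\[
 S(x,\Pi)=\frac1{\Delta|\Pi|}\sum_{i\in\Pi}\phi(X_i(x)),\qquad
 \bar S(x,\Pi;\theta)=\frac1{\Delta|\Pi|}\sum_{i\in\Pi}q_i(x;\theta).
\]
All our estimators compare finitely many statistics $S$ with their counterparts $\bar S$. The upper bounds use the mesh condition
\begin{equation}\label{eq:mesh}
 \gamma(1+\beta)>1/2 ,
\end{equation}
which implies $\gamma>1/4$.

\begin{thm}[Regular kernels]\label{thm:regular}
Let $\gamma<1$, $\rho\in[0,1)$ and $K>0$. Suppose that Assumptions R and V and \eqref{eq:mesh} hold. For $\bc\in\mathbb R^q\setminus\{0\}$, define
\[
 \mathcal I_\rho(y)\coloneqq2\int_0^1Q_\rho\big(y^\top\dot\ell;[0,1-t]\big)dt,\qquad
 \Gamma_\rho(\bc)\coloneqq\sup_{y\ne0}\frac{(\bc^\top y)^2}{\mathcal I_\rho(y)} .
\]
Then $0<\Gamma_\rho(\bc)<\infty$, and
\[
 \lim_{r\downarrow0}\liminf_{n\to\infty}n\mathcal R_n^\circ(\bc^\top\theta;\Theta_r)
 =\lim_{r\downarrow0}\limsup_{n\to\infty}n\mathcal R_n(\bc^\top\theta;\Theta_r)
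 =\Gamma_\rho(\bc).
\]
\end{thm}

For the power law, two lags suffice. Under \eqref{eq:mesh}, set
\[
 \lambda\coloneqq\min\{\gamma-\tfrac14,\ \gamma(1+\beta)-\tfrac12\}>0,\qquad x_1=n^{-\lambda}L,\qquad x_2=1/L .
\]
With $\Pi=\{i\ge1\mid t_i\le1-x_2\}$, write $S_l=S(x_l,\Pi)$ and $\bar S(x_l,\Pi;\theta)=\eta^2\bar S_l(H)$. Let $\hat H$ minimize
\[
 \Big|\log\frac{\bar S_2(H)}{\bar S_1(H)}-\log\frac{S_2}{S_1}\Big|
\]
over the range of $H$, and let $\hat\eta$ be the point in the range of $\eta$ nearest to $(S_2/\bar S_2(\hat H))^{1/2}$. Here and below, an estimator takes a fixed value in $\Theta$ if one of the statistics $S$ vanishes.

\begin{thm}[Power law]\label{thm:power}
Let $\gamma<1$, $\rho\in[0,1)$ and $K>0$. Suppose that Assumptions P and V and \eqref{eq:mesh} hold. Then
\begin{equation}\label{eq:Hrisk}
 \frac{1-\rho^2}{(\gamma-1/4)^2}\le\liminf_{n\to\infty}nL^2\mathcal R_n(H)
 \le\limsup_{n\to\infty}nL^2\mathcal R_n(H)\le\frac{1-\rho^2}{\lambda^2}.
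\end{equation}
The two bounds coincide if $\gamma\beta\ge1/4$, and in particular if $\beta=1$. Furthermore,
\[
 \liminf_{n\to\infty}nL^2\mathcal R_n^\circ(H)\ge\frac{1-\rho^2}{\gamma^2},\qquad
 \lim_{n\to\infty}n\mathcal R_n^\circ(\log\eta)=\lim_{n\to\infty}n\mathcal R_n(\log\eta)=\frac12 .
\]
The upper bounds are achieved by $(\log\hat\eta,\hat H)$, which depends on neither $\rho$ nor $K$.
\end{thm}

\begin{thm}[Necessity of a mesh condition]\label{thm:mesh}
Let $\gamma\in(0,1)$, $\rho\in[0,1)$ and $K>0$, and suppose that Assumption V holds. Let $\psi=\bc^\top\theta$ with $\bc\neq0$ under Assumption R, or $\psi=\log\eta$ under Assumption P. Then, for every small $r>0$,
\[
 \liminf_{n\to\infty}d^4\,\mathcal R_n(\psi;\Theta_r)>0 .
\]
In particular, $n\mathcal R_n(\psi;\Theta_r)\to\infty$ if $\gamma<1/4$. Hence, over $\mathcal E_d(\rho,K)$, the threshold in \eqref{eq:mesh} is sharp when $\beta=1$.
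\end{thm}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\begin{cor}[One-factor model]
Under the assumptions of Theorem~\ref{thm:power}, let $\be$ be constant. Then, uniformly on $\Theta$,
\[
 nL^2E[(\hat H-H)^2]\to0,\qquad nE[(\log\hat\eta-\log\eta)^2]\le\tfrac12+o(1).
\]
\end{cor}
\begin{proof}
A constant field lies in $\mathcal E_d(\rho,K)$ for every $\rho<1$, and the estimator does not depend on $\rho$. Let $\rho\uparrow1$ in its risk bound.
\end{proof}

In the model of \cite{T}, and for the grids considered here, the two-lag estimator therefore has a faster rate for $H$ and a smaller variance for $\eta$ than the composite likelihood estimator. Its mesh condition does not involve $H$.

\begin{rem}
For $\rho=0$ we have $Q_0(f;\mathcal X)=(\sup f)_+^2+(\inf f)_-^2$. Take $k_\theta(x)=\exp(\theta_1-\theta_2x)$ and $\bc=(0,1)^\top$. The convex function $y_1\mapsto\mathcal I_0(y_1,1)$ equals $2y_1^2+\frac23(1-y_1)^3$ on $[0,1]$ and is minimal at $2-\sqrt3$. Therefore
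\[
 \Gamma_0(\bc)=\frac3{22-12\sqrt3}\approx2.47 .
\]
The sandwich formula of \cite{T} gives $12/5$ in the one-factor model. No estimator can keep that value uniformly over $\mathcal E_d^\circ(0,K)$.
\end{rem}

\begin{rem}
The lower bounds for $\mathcal R_n^\circ$ use two common factors, together with bucket-specific factors that carry a fraction $O(1/\log n)$ of the variance. These fields depend on $n$. The sharper constant in \eqref{eq:Hrisk} and Theorem~\ref{thm:mesh} also use fields that oscillate within buckets, and we do not claim them for $\mathcal R_n^\circ$. We leave open the constant for $H$ when $\gamma\beta<1/4$, and the case $\gamma\ge1$.
\end{rem}

\appendix
\section{Auxiliary estimates for the marginal statistics}
In the proofs, $c$ and $C$ are positive constants that may vary between occurrences. They may depend on the order $p\ge2$ of a moment, but not on $n$, $\theta$, $\be$, or the time and maturity variables. By \eqref{eq:kernel}, all positive and negative moments of $V_t^u$ are uniformly bounded. By Jensen's inequality, the same holds for averages of $V_t^u$ over $u$.

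\begin{lem}\label{lem:expansion}
Let $\be\in\mathcal E_d(\rho,K)$, and consider lags $x$ with $\delta/x$ below a small constant. There are jointly Gaussian standard normal variables $G_i(x)$, independent for different $i$, such that
\[
 E[G_i(x)G_i(x')]\ge\rho\Big(1-\frac{C\delta}{x\wedge x'}\Big)
\]
and, whenever $|\Pi|\ge cn$,
\[
 \Big|\frac{S(x,\Pi)}{\bar S(x,\Pi;\theta)}-1-\frac1{|\Pi|}\sum_{i\in\Pi}(G_i(x)^2-1)\Big|_p
 \le C\Big(\frac{\delta^2}{x^2}+\frac{\delta^{1+\beta}}x+\sqrt{\frac\delta{nx}}\Big).
\]
\end{lem}

\begin{proof}
Put $\epsilon=\delta^2/x^2+\delta^{1+\beta}/x$ and $\bk(s,u)=k_\theta(u-s)\be(s,u)$. Let $\bar\bk^j(s)$ be the average of $\bk(s,\cdot)$ over the bucket $\mathcal T_j$ containing $t_i+x$. For $s\le t_i$ and $u,v\in\mathcal T_j$, \eqref{eq:kernel} and \eqref{eq:D2} give
\begin{equation}\label{eq:osc}
 |\bk(s,u)-\bk(s,v)|\le Ck_\theta(T_j-s)\,\delta/x .
\end{equation}
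Hence $|\log V_s^u-\log V_s^v|_p\le C(\delta^\beta+\delta/x)$. By H\"older's inequality, the same bound holds for $|\delta V_s^u/J_s^j-1|_p$.

The stochastic Fubini theorem and It\^o's formula give $d\log J_s^j=\sigma_s\cdot dW_s-\frac12|\sigma_s|^2ds$, where $\sigma_s=\int_{\mathcal T_j}\bk(s,u)V_s^udu/J_s^j$. We center both factors, as in \cite[Lemma A.4]{T}:
\[
 \sigma_s-\bar\bk^j(s)=\frac1\delta\int_{\mathcal T_j}\big(\bk(s,u)-\bar\bk^j(s)\big)\Big(\frac{\delta V_s^u}{J_s^j}-1\Big)du .
\]
By \eqref{eq:osc}, this has $L^p$-norm at most $Ck_\theta(x)\epsilon$ for $s\in[t_{i-1},t_i]$.

Let $Z_i=\int_{t_{i-1}}^{t_i}\bar\bk^j\cdot dW$, let $\tilde q_i$ be its variance, and set $G_i(x)=Z_i/\sqrt{\tilde q_i}$. On $[t_{i-1},t_i]$ we have $\bar k_\theta^j=k_\theta(x)(1+O(\delta/x))$. Unit vectors satisfy $\be\cdot\be'=1-|\be-\be'|^2/2$, so \eqref{eq:D2} yields
\[
 \tilde q_i=q_i\big(1+O(\delta^2/x^2)\big),\qquad
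 q_i=\Delta k_\theta(x)^2\big(1+O(\delta/x)\big)\le C\delta/x .
\]
By \eqref{eq:D1}, $\bar\bk^j\cdot\bar\bk^{j'}\ge\rho\,\bar k_\theta^j\bar k_\theta^{j'}$. The correlation bound follows.

Put $\bar X_i=Z_i-\tilde q_i/2$. The Burkholder--Davis--Gundy inequality gives $|X_i-\bar X_i|_p\le C\epsilon\sqrt{q_i}$. We have $|\phi'(z)|\le2|z|(1+e^z)$, and $e^{X_i}$ and $e^{\bar X_i}$ have bounded moments. Thus $|\phi(X_i)-\phi(\bar X_i)|_p\le C\epsilon q_i$. Also, $\phi(\bar X_i)-Z_i^2$ is centered and has $L^p$-norm at most $Cq_i^{3/2}$. With $\bar q=\Delta\bar S(x,\Pi;\theta)$, we can therefore write
\[
 \phi(X_i)=q_i+\bar q(G_i^2-1)+R_i+R_i',\qquad
 R_i'=\phi(\bar X_i)-Z_i^2+(\tilde q_i-\bar q)(G_i^2-1).
\]
Here $|R_i|_p\le C\epsilon\bar q$, and the $R_i'$ are independent and centered with $|R_i'|_p\le C\bar q\sqrt{\delta/x}$. Average over $\Pi$, using Minkowski's inequality for $R_i$ and Burkholder's inequality for $R_i'$.
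\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

\begin{proof}[Upper bounds in Theorem~\ref{thm:power}]
Let $\zeta_l=S_l/(\eta^2\bar S_l(H))-1$. By the choice of $\lambda$, the error in Lemma~\ref{lem:expansion} is $o(n^{-1/2})$ at both lags. Since $|\Pi|\sim n$, Proposition~\ref{pro:dual}(i) gives, uniformly in $\theta$ and $\be$,
\[
 |\zeta_l|_p\le Cn^{-1/2},\qquad nE[\zeta_2^2]\le2+o(1),\qquad nE[(\zeta_2-\zeta_1)^2]\le4(1-\rho^2)+o(1).
\]
All lags entering $\bar S_l$ lie in $[x_l/2,2x_l]$, so $\partial_H\log\bar S_l=2\log x_l+O(1)$. The derivative of $\log(\bar S_2/\bar S_1)$ is thus $2\lambda L(1+o(1))$, uniformly in $H$. On the event $\{|\zeta|\le1/2\}$ it follows that
\begin{align*}
 |\hat H-H|&\le(1+o(1))\frac{|\zeta_2-\zeta_1|+C|\zeta|^2}{2\lambda L},\\
 |\log\hat\eta-\log\eta|&\le\tfrac12|\zeta_2|+C|\zeta|^2+C|\hat H-H|\log L .
\end{align*}
The complementary event has probability $O(n^{-2})$, and both errors are bounded. Squaring and taking expectations gives the two upper bounds.
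\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:regular}]
The function $\mathcal I_\rho$ is continuous. It is positive on the unit sphere, by Assumption R and the inequality $Q_\rho(f;\mathcal X)\ge\sup f^2$. Hence $0<\Gamma_\rho(\bc)<\infty$.

Fix a large integer $M$. For $1\le b<M$ and $1\le l\le M-b$, let
\[
 \Pi_b=\{i\mid(b-1)/M<t_i\le b/M\},\qquad S_{bl}=S(l/M,\Pi_b),
\]
and define $\bar S_{bl}(\theta)$ likewise. Give arrays $f=(f_{bl})$ the norm whose square is $\frac2M\sum_bQ_\rho(f_{b\cdot})$. By Proposition~\ref{pro:dual}(ii), the functional $f\mapsto w^\top f/M$ has squared norm $\frac1{2M}\sum_b\|w_{b\cdot}\|_\rho^2$.

Let $D$ be the matrix whose $(b,l)$th row is $\dot\ell(l/M)^\top$. As $M\to\infty$, the squared norm of $Dy$ converges to $\mathcal I_\rho(y)$, uniformly on the unit sphere. So $D$ is injective for large $M$, and the squared norm $\Gamma^{(M)}$ of the functional $Dy\mapsto\bc^\top y$ converges to $\Gamma_\rho(\bc)$. The Hahn--Banach theorem provides $w$ with
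\[
 w^\top D/M=\bc^\top,\qquad\frac1{2M}\sum_b\|w_{b\cdot}\|_\rho^2=\Gamma^{(M)} .
\]
Take any left inverse $\Lambda_0$ of $D$ and put $\Lambda=\Lambda_0+\bc(w^\top/M-\bc^\top\Lambda_0)/|\bc|^2$. Then $\Lambda D$ is the identity and $\bc^\top\Lambda=w^\top/M$.

Define $F_n(\theta)=\frac12\Lambda\log\bar S(\theta)$, with the logarithm taken entrywise. Let $\hat\theta$ be a measurable minimizer of $|F_n(\cdot)-\frac12\Lambda\log S|$ over $\Theta_{2r}$. On this ball the Jacobian of $F_n$ is within $C_M(r+\delta)$ of the identity, and we take $r$ small enough that this is below $1/2$.

Let $\theta\in\Theta_r$ and $\zeta_{bl}=S_{bl}/\bar S_{bl}(\theta)-1$. By \eqref{eq:mesh}, the error in Lemma~\ref{lem:expansion} is $o(n^{-1/2})$, and $|\zeta|_p\le C_Mn^{-1/2}$. Outside an event of probability $O(n^{-2})$, we have $|\zeta|\le1/2$ and $|\frac12\Lambda\log S-F_n(\theta)|\le r/2$. The contraction principle then shows that $F_n(\hat\theta)=\frac12\Lambda\log S$, whence
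\[
 \Big|\bc^\top(\hat\theta-\theta)-\frac{w^\top\zeta}{2M}\Big|\le C_M\big((r+\delta)|\zeta|+|\zeta|^2\big).
\]
Since $|\Pi_b|\sim n/M$, Lemma~\ref{lem:expansion} and Proposition~\ref{pro:dual}(i) give
\[
 nE\Big[\Big(\frac{w^\top\zeta}{2M}\Big)^2\Big]\le\frac1{4M^2}\sum_b2M\|w_{b\cdot}\|_\rho^2+o(1)=\Gamma^{(M)}+o(1),
\]
uniformly in $\theta$ and $\be$. Therefore $\limsup_nn\mathcal R_n(\bc^\top\theta;\Theta_r)\le(\sqrt{\Gamma^{(M)}}+C_Mr)^2$. Let $r\downarrow0$ and then $M\to\infty$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}
Fix $\rho'\in(\rho,1)$ and $R>0$, and put $h_n=R/(\sqrt nL)$ and $\varepsilon=1/L$. We consider families of kernels $(\kappa_h)_{|h|\le h_n}$, possibly depending on $n$, for which $\log\kappa_h(x)$ is $C^2$ on $[-h_n,h_n]\times(0,1]$. With $g_h=\partial_h\log\kappa_h$ and some $H=H(n,h)\in[\alpha,1/2]$, we assume that
\begin{gather}
 cx^{H-1/2}\le\kappa_h(x)\le Cx^{H-1/2},\qquad|\partial_x\log\kappa_h(x)|\le C/x,\label{eq:F1}\\
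 |g_h(x)|\le C(L+|\log x|),\quad|\partial_xg_h(x)|\le C(L+1/x),\quad|g_h-g_0|\le CL/\sqrt n .\label{eq:F2}
\end{gather}
Constants may now depend on $\rho'$, $R$ and the constants in these bounds, but not on $h$.

We attach a loading field to each $\kappa_h$. For $T_j>t_{i-1}$, let
\[
 x_{ij}=T_j-t_{i-1},\qquad\mu_{ij}=\sqrt\varepsilon\,\kappa_0(x_{ij}),\qquad\mathcal X_i=[\delta,\delta\vee(1-t_{i-1})].
\]
Since $x_{ij}\ge1/(nd)$, \eqref{eq:F2} gives
\begin{equation}\label{eq:ratio}
 \kappa_h(x_{ij})/\kappa_0(x_{ij})=1+O(n^{-1/2}).
\end{equation}
Proposition~\ref{pro:dual}(iii) provides symmetric matrices $A_i$ and unit vectors $\xi_{ij}$ with $\xi_{ij}\cdot\xi_{ij'}\ge\rho'$ and
\begin{equation}\label{eq:A}
 \tr A_i^2=\frac{Q_{\rho'}(g_0;\mathcal X_i)}{(1-\varepsilon)^2},\qquad
 \xi_{ij}^\top A_i\xi_{ij}=\frac{g_0(x_{ij}\vee\delta)}{1-\varepsilon}.
\end{equation}
In particular, $|A_i|\le CL$. Put $\xi_{ij}^h=e^{hA_i}\xi_{ij}/|e^{hA_i}\xi_{ij}|$. For $t\in[t_{i-1},t_i)$ and $u\in\mathcal T_j$ with $u>t$, define
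\[
 \tau(t,u)=\frac{\mu_{ij}^2}{\kappa_h(u-t)^2},\qquad
 \be_h(t,u)=\big(\sqrt{1-\tau}\,\xi_{ij}^h,\ \sqrt\tau\,\mathbf b_j\big)\in\mathbb R^2\times\mathbb R^d,
\]
where $\mathbf b_j$ is the $j$th basis vector. As $u-t\le x_{ij}$, we have $\tau\le C\varepsilon$. Moreover, $|\partial_u\log\tau|\le C/(u-t)$ within buckets and $|\xi_{ij}^h-\xi_{ij}|\le Cn^{-1/2}$. Hence, for large $n$,
\begin{equation}\label{eq:member}
 \be_h\in\mathcal E_d^\circ(\rho'-C\varepsilon,C\sqrt\varepsilon)\subset\mathcal E_d^\circ(\rho,K).
\end{equation}
Let $P_h$ be the law of the data in \eqref{eq:model} with kernel $\kappa_h$ and field $\be_h$. The loading of the $j$th bucket-specific factor is $\mu_{ij}$. It depends on neither $h$ nor $u\in\mathcal T_j$, and the next proof rests on this fact.

\begin{lem}\label{lem:information}
For large $n$ and every statistic $\hat h$,
\[
 \sup_{|h|\le h_n}E_h[(\hat h-h)^2]\ge\Big(2\sum_{i=1}^n\tr A_i^2+CnL+\frac{\pi^2nL^2}{R^2}\Big)^{-1}.
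\]
\end{lem}

\begin{proof}
\emph{Step 1: an enlarged experiment.}
Write $W=(B,B^1,\dots,B^d)$ with $B$ planar, and write $\int_i$ for integration over $[t_{i-1},t_i]$. Let $\sigma(s,u)=\kappa_h(u-s)\sqrt{1-\tau(s,u)}$ and $\bar\sigma_i(u)=n\int_i\sigma(s,u)ds$. For $u\in\mathcal T_j$ we can factorize $V_t^u=\tilde V_t^u\mathcal M_t^j$, where $\mathcal M^j$ is the stochastic exponential driven by $B^j$. For $u>t_i$,
\[
 Y_i(u)\coloneqq\log\tilde V_{t_i}^u-\log\tilde V_{t_{i-1}}^u=\int_i\sigma\,\xi_{ij}^h\cdot dB_s-\frac12\int_i\sigma^2ds .
\]
Put $\mathcal T_{ij}=\mathcal T_j\cap(t_i,1]$. Observing the data is equivalent to observing, for $T_j>t_i$,
\begin{equation}\label{eq:additive}
 \log\int_{\mathcal T_{ij}}V_{t_i}^udu=\log\mathcal M_{t_i}^j+\Phi_{ij},\qquad
 \Phi_{ij}\coloneqq\log\int_{\mathcal T_{ij}}\tilde V_{t_i}^udu .
\end{equation}

We also reveal $Z_i=e^{hA_i}(B_{t_i}-B_{t_{i-1}})$ and the Brownian bridges $\tilde B_i$ of $B$ on the intervals $[t_{i-1},t_i]$. These are independent. The law of the bridges does not involve $h$, and $Z_i\sim\mathcal N(0,\Delta e^{2hA_i})$ has Fisher information $2\tr A_i^2$. Integration by parts gives
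\[
 Y_i(u)=\bar\sigma_i\,\xi_{ij}^h\cdot e^{-hA_i}Z_i-\int_i\partial_s\sigma\ \xi_{ij}^h\cdot\tilde B_i(s)\,ds-\frac12\int_i\sigma^2ds .
\]
A dot will denote the $h$-derivative at fixed $(Z,\tilde B)$. For fixed $n$, both $\partial_s\sigma$ and $\partial_h\partial_s\sigma$ are $O(x^{\alpha-3/2}(1+|\log x|))$, where $x=u-s\ge t_i-s$. Almost surely, $\tilde B_i(s)=O((t_i-s)^{(1-\alpha)/2})$. So $Y_i(u)$ and $\dot Y_i(u)$ are almost surely bounded in $(h,u)$ and continuous in $h$, and $\Phi_{ij}$ is $C^1$ in $h$.

Given $(Z,\tilde B)$, the time increments of \eqref{eq:additive} are independent Gaussian variables with variances $\mu_{ij}^2\Delta$. The enlarged experiment therefore has a density that is $C^1$ in $h$, with Fisher information
\begin{equation}\label{eq:fisher}
 \mathcal J(h)=2\sum_i\tr A_i^2+\sum_{i\ge1,\ T_j>t_i}\frac{|\dot\Phi_{ij}-\dot\Phi_{i-1,j}|_2^2}{\mu_{ij}^2\Delta}.
\end{equation}
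Steps 2--4 show that the last sum is at most $CnL$. The score is then square integrable and centered. For such a family, the van Trees inequality \cite{GL} with prior density $h_n^{-1}\cos^2(\pi h/(2h_n))$ bounds the Bayes quadratic risk from below by $(\sup_h\mathcal J(h)+\pi^2/h_n^2)^{-1}$. This gives the lemma.

\emph{Step 2: the derivative of one increment.}
Let $a=\xi_{ij}^{h\top}A_i\xi_{ij}^h$ and $x=u-s$. Then $\partial_h\xi_{ij}^h=(A_i-a)\xi_{ij}^h$ and $\partial_h\log\sigma=g_h(x)/(1-\tau)$. With $\omega=g_h(x)/(1-\tau)-a$, we obtain
\begin{equation}\label{eq:Ydot}
 \dot Y_i(u)=\int_i\big[\omega\sigma\,\xi_{ij}^h+(\sigma-\bar\sigma_i)A_i\xi_{ij}^h\big]\cdot dB_s-\int_i(\kappa_h^2g_h)(u-s)\,ds .
\end{equation}
Define the decreasing functions
\[
 \chi(x)=\log(1+\delta/x)+\sqrt\delta,\qquad\Psi(x)=\chi(x)^2x^{2H-1}.
\]
By scaling, $\int_0^1\chi^2\le C\delta$ and $\int_0^1\Psi\le C\delta^{2H}$.

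Put $z=x_{ij}\vee\delta$, so that $x\le z\le x+2\delta$. From \eqref{eq:F1}--\eqref{eq:A},
\begin{gather*}
 |g_h(x)-g_0(z)|\le C\big(\log(z/x)+L\delta+L/\sqrt n\big),\qquad|g_0(z)|\le CL,\\
 |\tau-\varepsilon|\le C\varepsilon\big(\log(z/x)+n^{-1/2}\big),\qquad
 \Big|a-\frac{g_0(z)}{1-\varepsilon}\Big|\le CL/\sqrt n .
\end{gather*}
We have $\varepsilon L=1$, and $\gamma\in(0,1)$ gives $L\delta+L/\sqrt n\le C\sqrt\delta$. Hence $|\omega|\le C\chi(x)$.

On $[t_{i-1},t_i)\times\mathcal T_j$, the loading $\sigma$ is a function of the lag. By \eqref{eq:F1}, its values at lags $x\le x'$ differ by at most
\begin{equation}\label{eq:sigma}
 Cx^{H-1/2}\min\{1,(x'-x)/x\}.
\end{equation}
We also have
\[
 L\min\{1,\Delta/x\}\le C\chi(x).
\]
Indeed, for $x\le\sqrt{\delta\Delta}$ we have $\chi(x)\ge\frac12\log(\delta/\Delta)\ge cL$, and for larger $x$ we have $L\Delta/x\le C\min\{1,\delta/x\}\le C\chi(x)$. The integral $\int_i(\sigma-\bar\sigma_i)^2ds$ can only increase if $\bar\sigma_i$ is replaced by $\sigma(t_{i-1},u)$. Thus \eqref{eq:Ydot} and \eqref{eq:sigma} give
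\begin{equation}\label{eq:var}
 \Var\dot Y_i(u)+|Y_i(u)-Y_i(T_j)|_p^2\le C\int_i\Psi(u-s)ds,\qquad u\in\mathcal T_{ij}.
\end{equation}
For the second term we used \eqref{eq:sigma} with $x'-x\le\delta$, and the Cauchy--Schwarz inequality for the drift.

\emph{Step 3: averaging over a bucket.}
We claim that, for $T_j>t_i$,
\begin{equation}\label{eq:avg}
\begin{aligned}
 \frac1{|\mathcal T_{ij}|}\int_{\mathcal T_{ij}}\int_i\Psi(u-s)\,ds\,du&\le C\Delta\Psi(x_{ij}),\\
 \frac1{|\mathcal T_{ij}|}\int_{\mathcal T_{ij}}\int_i|\kappa_h^2g_h|(u-s)\,ds\,du&\le CL\Delta x_{ij}^{2H-1}.
\end{aligned}
\end{equation}
If $x_{ij}\ge4\delta$, this holds because $u-s\ge x_{ij}/2$. Otherwise $\chi(x_{ij})\ge c$. Represent a uniform point $(s,u)$ of the rectangle by independent uniform variables $U_1,U_2$ on $(0,1)$, measured from the corner with the smallest lag. Then $u-s\ge x_{ij}U$ with $U=U_1\wedge U_2$, and $\chi(u-s)\le\chi(x_{ij})+|\log U|$. The claim follows from $x_{ij}>\Delta$ and $E[U^{2\alpha-1}(1+|\log U|)^2]<\infty$.

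Let $f_{ij}$ be the probability density proportional to $\tilde V_{t_i}^u$ on $\mathcal T_{ij}$, extended by zero. Define $f'_{ij}$ in the same way with $\tilde V_{t_{i-1}}^u$, still on $\mathcal T_{ij}$. At each point, both have $L^p$-norm at most $C/|\mathcal T_{ij}|$. Since $f_{ij}$ is proportional to $f_{ij}'e^{Y_i}$,
\[
 f_{ij}(u)-f'_{ij}(u)=\int f_{ij}(u)f'_{ij}(v)\big(1-e^{Y_i(v)-Y_i(u)}\big)dv .
\]
H\"older's and Jensen's inequalities, \eqref{eq:var} and \eqref{eq:avg} give
\[
 \int|f_{ij}(u)-f'_{ij}(u)|_4\,du\le C\sqrt{\Delta\Psi(x_{ij})}.
\]
The density $f'_{ij}$ is $f_{i-1,j}$ conditioned on $\mathcal T_{ij}$. The two differ only if $t_i>T_{j-1}$. In that case the removed interval has length at most $\Delta$, while $|\mathcal T_{i-1,j}|=\delta\wedge x_{ij}\ge x_{ij}/2$. The removed mass then has $L^p$-norm at most $C\Delta/x_{ij}$. Altogether,
\begin{equation}\label{eq:weights}
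 \int|f_{ij}(u)-f_{i-1,j}(u)|_4\,du\le C\Big(\sqrt{\Delta\Psi(x_{ij})}+\frac\Delta{x_{ij}}\Big).
\end{equation}

\emph{Step 4: summation.}
Let $D_i=\sum_{l\le i}\dot Y_l$, so that $\dot\Phi_{ij}=\int D_if_{ij}\,du$. For any constant $b$,
\begin{equation}\label{eq:split}
 \dot\Phi_{ij}-\dot\Phi_{i-1,j}=\int\dot Y_if_{ij}\,du+\int(D_{i-1}-b)(f_{ij}-f_{i-1,j})\,du .
\end{equation}
By \eqref{eq:Ydot}, \eqref{eq:var} and \eqref{eq:avg}, the first term has $L^2$-norm at most
\[
 C\Big(\sqrt{\Delta\Psi(x_{ij})}+L\Delta x_{ij}^{2H-1}\Big).
\]
For $u\in\mathcal T_{i-1,j}$, the variable $D_{i-1}(u)$ is Gaussian with variance at most $C\int_0^1\Psi\le C\delta^{2H}$. Its mean is $-\int_{u-t_{i-1}}^u\kappa_h^2g_h\,dx$, which varies over the bucket by at most $CL\delta^{2H}\le C\delta^H$. With $b=E[D_{i-1}(T_j)]$ we get $|D_{i-1}(u)-b|_4\le C\delta^H$.

Insert this and \eqref{eq:weights} into \eqref{eq:split}. Since $\mu_{ij}^2\ge cx_{ij}^{2H-1}/L$ by \eqref{eq:F1} and \eqref{eq:ratio},
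\[
 \frac{|\dot\Phi_{ij}-\dot\Phi_{i-1,j}|_2^2}{\mu_{ij}^2\Delta}
 \le CL\Big(\chi(x_{ij})^2+L^2\Delta x_{ij}^{2H-1}+\delta^{2H}\Delta x_{ij}^{-1-2H}\Big).
\]
For fixed $j$, the $l$th smallest $x_{ij}$ with $T_j>t_i$ exceeds $l\Delta$. The sum over $i$ of the bracket is therefore at most
\[
 C\big(n\delta+L^2+(n\delta)^{2H}\big)\le Cn\delta .
\]
Summing over the $d$ buckets bounds the last sum in \eqref{eq:fisher} by $CnL$.
\end{proof}

The next lemma shows that a small part of the variance can be made invisible in the data.

\begin{lem}\label{lem:hidden}
There is $\nu_0>0$, depending only on $\rho,\rho',K$, with the following property for all large $n$. Suppose that $\theta\in\Theta$ and $|h|\le h_n$ satisfy
\begin{equation}\label{eq:hidden}
 0\le\nu(x)\coloneqq1-\frac{\kappa_h(x)^2}{k_\theta(x)^2}\le\nu_0\min\Big\{1,\frac{\delta^2}{x^2}\Big\},\qquad x\in(0,1].
\end{equation}
Then $P_h$ lies in the total variation closure of $\{P_{\theta,\be}\mid\be\in\mathcal E_d(\rho,K)\}$. Consequently, $E_h[F]\le\sup_{\be}E_{\theta,\be}[F]$ for every nonnegative statistic $F$.
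\end{lem}

\begin{proof}
For an integer $N$, add $N$ independent factors and set
\[
 \be^{(N)}(t,u)=\big(\sqrt{1-\nu(u-t)}\,\be_h(t,u),\ \sqrt{\nu(u-t)}\,\mathbf b_{\lceil Nu\rceil}\big)\in\mathbb R^{d+2}\times\mathbb R^N .
\]
By \eqref{eq:member}, its correlations are at least $(1-\nu_0)(\rho'-C\varepsilon)$. Since $|\be^{(N)}-(\be_h,0)|^2\le2\nu$, it satisfies \eqref{eq:D2} with constant $C\sqrt\varepsilon+2\sqrt{2\nu_0}$. So $\be^{(N)}\in\mathcal E_d(\rho,K)$ if $\nu_0$ is small and $n$ is large.

Under $(\theta,\be^{(N)})$, the forward variance is $\tilde V_t^u\mathcal M_t^j\Xi_t^u$. The field $\Xi$ is independent of the other two factors, and has mean one and bounded second moments. Its values at $u$ and $v$ are independent when $|u-v|>1/N$. Thus
\[
 E\Big[\Big(\int_{\mathcal T_{ij}}\tilde V_{t_i}^u(\Xi_{t_i}^u-1)du\Big)^2\Big]\le C/N .
\]
The data again have the form \eqref{eq:additive}, with $\Phi$ replaced by some $\Phi^{(N)}$. For fixed $n$, $\Phi^{(N)}\to\Phi$ in probability. The data at time zero are unchanged. The vector $(\log\mathcal M_{t_i}^j)_{i\ge1,\,T_j>t_i}$ is nondegenerate Gaussian and independent of $(\Phi^{(N)},\Phi)$. Its translates are continuous in total variation, so $P_{\theta,\be^{(N)}}\to P_h$. The last assertion follows by truncating $F$.
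\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:regular}]
Fix $y$ with $\bc^\top y\ne0$. Take $\theta_h=\theta_0+hLy$ and $\kappa_h=k_{\theta_h}$. Then $\theta_h\in\Theta_r$ for large $n$, and $g_h=Ly^\top\nabla_\theta\log k_{\theta_h}$, so \eqref{eq:F1} and \eqref{eq:F2} hold. By \eqref{eq:A} and convergence of Riemann sums,
\[
 2\sum_i\tr A_i^2=(1+o(1))\,nL^2\,\mathcal I_{\rho'}(y).
\]
Since $\bc^\top\theta_h$ is affine in $h$ with slope $L\bc^\top y$, Lemma~\ref{lem:information} and \eqref{eq:member} give
\[
 \liminf_{n\to\infty}n\mathcal R_n^\circ(\bc^\top\theta;\Theta_r)\ge\frac{(\bc^\top y)^2}{\mathcal I_{\rho'}(y)+\pi^2/R^2}.
\]
Let $R\to\infty$ and $\rho'\downarrow\rho$, and take the supremum over $y$.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:power}]
For $\log\eta$, take $\theta_h=(\eta_0e^{hL},H_0)$ and $\kappa_h=k_{\theta_h}$. Then $g_h\equiv L$, so $2\sum_i\tr A_i^2\sim2nL^2$. As in the preceding proof, $\liminf_nn\mathcal R_n^\circ(\log\eta)\ge1/2$.

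For $H$, let $x_*$ be either $\delta$ or $\delta n^{1/4}$. Both tend to zero polynomially, since $\gamma>1/4$. Define
\[
 \theta_h=(\eta_0x_*^{-h/2},H_0+h),\qquad
 \varphi(x)=\frac12\log\frac{x^2+x_*^2}{x^2+\delta^2},\qquad
 \kappa_h=k_{\theta_h}e^{-(h_n-h)\varphi}.
\]
Then $\theta_h\in\Theta$ for large $n$, and
\[
 0\le\varphi(x)\le\min\Big\{\frac L4,\frac{x_*^2}{2x^2}\Big\},\qquad|\varphi'(x)|\le\frac1x,\qquad
 g_h(x)=\log x+\varphi(x)-\tfrac12\log x_* .
\]
Hence \eqref{eq:F1} and \eqref{eq:F2} hold. On $[\delta,1]$ we have $\log x+\varphi(x)=\frac12\log(x^2+x_*^2)+O(1)$, and therefore $|g_0|\le\frac12|\log x_*|+O(1)$. Taking $a=0$ in the definition of $Q_{\rho'}$ gives
\begin{equation}\label{eq:Hinfo}
 2\sum_i\tr A_i^2\le(1+o(1))\frac{n(\log x_*)^2}{1-\rho'^2}.
\end{equation}

If $x_*=\delta$, then $\kappa_h=k_{\theta_h}$ and $|\log x_*|\sim\gamma L$. Apply Lemma~\ref{lem:information} with \eqref{eq:member} and \eqref{eq:Hinfo}, and let $R\to\infty$ and $\rho'\downarrow\rho$. This gives the bound for $\mathcal R_n^\circ(H)$.

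If $x_*=\delta n^{1/4}$, then $|\log x_*|\sim(\gamma-1/4)L$, and
\[
 0\le1-\frac{\kappa_h(x)^2}{k_{\theta_h}(x)^2}\le4h_n\varphi(x)\le\frac{2R}L\min\Big\{1,\frac{\delta^2}{x^2}\Big\}.
\]
For large $n$, Lemma~\ref{lem:hidden} applies to every pair $(\theta_h,h)$. The maximal risk of any estimator $\tilde H$ is thus at least $\sup_hE_h[(\tilde H-H_0-h)^2]$. Lemma~\ref{lem:information} and \eqref{eq:Hinfo} now give the first inequality in \eqref{eq:Hrisk}, after the same limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
Use the constant family $\kappa_h=k_{\theta_0}\exp(-\nu_0\delta^2/4)$. In both cases of the theorem, for large $n$ there is $\theta_1\in\Theta_r$ with
\[
 \sup_{0<x\le1}\Big|\log\frac{k_{\theta_1}(x)}{k_{\theta_0}(x)}\Big|\le\frac{\nu_0\delta^2}4,\qquad
 |\psi(\theta_1)-\psi(\theta_0)|\ge c\delta^2 .
\]
Condition \eqref{eq:hidden} holds for both $\theta_0$ and $\theta_1$. By Lemma~\ref{lem:hidden}, the maximal risk of any $\hat\psi$ is at least
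\[
 \max_{l=0,1}E_0\big[(\hat\psi-\psi(\theta_l))^2\big]\ge\tfrac14\big(\psi(\theta_1)-\psi(\theta_0)\big)^2\ge c\,d^{-4}.\qedhere
\]
\end{proof}

\end{document}
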